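\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{algorithm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}

\title{Hellinger-UCB: A corrected regret theorem with a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the main theorem of Yang, Wang and Mullhaupt, which gives two bounds on the number of sub-optimal pulls of Hellinger-UCB. The theorem cannot be proved as stated: one two-armed Gamma bandit violates both bounds for every exploration constant $c$ in the proposed range $(\frac14,\frac12]$. We prove a corrected finite-time bound with the same leading term, for every regular one-parameter exponential family. The proof takes one page and sums two geometric series. The correction is a constant factor on one term, and the example shows that this factor has the right order. We also find the instance-dependent threshold for $c$ above which the claimed logarithmic bound does hold. In particular it holds for all $c>\frac14$ for Gaussian rewards, and on both instances simulated in the original paper.
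\end{abstract}

\noindent\textbf{Keywords:} Multi-armed bandit problem, Upper Confidence Bound, Hellinger distance, Bhattacharyya distance

\section{Introduction}
\subsection{Stochastic multi-armed bandit problem}
In a stochastic bandit problem an agent pulls one of $K$ arms in each round $t=1,\dots,T$ and receives an independent reward from that arm's unknown distribution. Let $A_t$ be the arm pulled in round $t$, and let $N_i(T)$ count the pulls of arm $i$ in the first $T$ rounds. If arm $i$ has mean $\mu_i$, and $\mu^*=\max_i\mu_i$, the pseudo-regret is
\begin{equation}\label{eq:regret}
 \bar R_T=\sum_{i=1}^K\Delta_i\,\E[N_i(T)],\qquad \Delta_i=\mu^*-\mu_i .
\end{equation}
A regret analysis therefore amounts to bounding $\E[N_i(T)]$ for each sub-optimal arm.

Lai and Robbins \cite{LR} showed that a policy which does well on every instance needs logarithmically many such pulls. Auer, Cesa-Bianchi and Fischer \cite{ACF} gave a finite-time analysis of an upper confidence bound (UCB) policy. Garivier and Capp\'e \cite{GC} and Capp\'e, Garivier, Maillard, Munos and Stoltz \cite{CGMMS} analyzed KL-UCB through a deviation inequality for a random number of samples. Liu, Wang, Buccapatnam and Shroff \cite{LWBS} extended that analysis, for bounded rewards and exploration rate $\log t+3\log\log t$, to other divergences, including the squared Hellinger distance. Honda \cite{Honda} and Lattimore and Szepesv\'ari \cite[Chapter 10]{LS} gave elementary proofs for Bernoulli KL-UCB. They compare the indices with a level slightly below $\mu^*$, which makes a plain sum over sample sizes converge.

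\subsection{The regret theorem for Hellinger-UCB}
Yang, Wang and Mullhaupt \cite{YWM} proposed Hellinger-UCB for one-parameter exponential families, with an exploration constant $c\in(\frac14,\frac12]$. For a sub-optimal arm $i$, let $H=H(\mu_i,\mu^*)$ be its Hellinger distance from an optimal arm. For $\epsilon>0$ put
\[
 C_1(\epsilon)=\frac{-c}{\log\bigl(1-\frac{H^2}{1+\epsilon}\bigr)},\qquad
 C_2(\epsilon)=\frac{(\sqrt{1+\epsilon}-1)^2}{1+\epsilon},\qquad
 S_T=\sum_{t=1}^T\frac1{t^{2c}} .
\]
Their main theorem \cite[Theorem 3.1]{YWM} asserts that
\begin{align}
 \E[N_i(T)]&\leqslant C_1(\epsilon)\log T+\frac{C_1(\epsilon)}{T^{C_2(\epsilon)}}+S_T+\frac{e^{-2H^2}}{1-e^{-2H^2}},\tag{I}\label{I}\\
 \E[N_i(T)]&\leqslant C_1(\epsilon)\log T+\frac{C_1(\epsilon)}{T^{C_2(\epsilon)}}+O(1)\qquad\text{if }c>\tfrac14 .\tag{II}\label{II}
\end{align}
\textbf{Both assertions are false in general} (Theorem \ref{thm:gamma}), so what we prove is a corrected theorem. Two steps of the original argument fail. Its Lemma B.1 applies a Chernoff bound for a fixed sample size to the random number $N^*(t)$ of pulls of the optimal arm. Its Lemma B.2 uses $H^2\approx\KL/4$ and $\log t/N^*(t)\to0$. These describe typical runs, but the expectation can be dominated by rare runs in which the optimal arm is abandoned early.

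Theorem \ref{thm:main} is the corrected statement. The plan of its proof is not new: the decomposition is that of \cite[Section 3.1]{CGMMS}, and the sum over sample sizes is that of \cite{Honda,LS}. The simplification comes from working throughout with the Bhattacharyya distance $-\log(1-H^2)$. This quantity defines the index, bounds the tails, and is superadditive along the family. Both error terms then become the same geometric series. The proof needs no peeling or maximal inequality as in \cite{GC,CGMMS}, no Pinsker-type estimate or tail integration as in \cite{Honda,LS}, and none of the expansions in \cite{YWM}.

Theorem \ref{thm:threshold} is a separate refinement that locates the values of $c$ for which \eqref{II} holds. Its threshold is the Hellinger counterpart of the divergence ratio that Fan and Glynn \cite{FG} showed to govern the regret tail of KL-UCB. Our lower bounds use the familiar mechanism of an unlucky start for the optimal arm; see Salomon, Audibert and El Alaoui \cite{SAE}, Cowan, Honda and Katehakis \cite{CHK}, and \cite{FG}. For two Gaussian arms, the transition from polynomial to logarithmic regret of UCB appears in Guo, Xu, Xu and Zhang \cite[Theorem 6]{GXXZ}.

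\section{Setup And Notations}
The rewards come from a non-degenerate exponential family with densities $e^{\theta x-\psi(\theta)}$ with respect to a measure $\rho$ on $\mathbb R$. As in \cite[Section 4]{CGMMS}, the family is regular, meaning that its natural parameter space is an open interval. The mean map $\dot\psi$ is then an increasing bijection onto $I$, the interior of the convex hull of the support. We write $P_x$ for the member with mean $x\in I$, $p_x$ for its density, and $\theta_x$ for its parameter.

The Hellinger distance, defined by $H^2(x,y)=1-\int\sqrt{p_xp_y}\,d\rho$, is a metric. The Bhattacharyya distance and the Kullback--Leibler divergence are
\begin{align}
 B(x,y)&=-\log\bigl(1-H^2(x,y)\bigr)=\frac{\psi(\theta_x)+\psi(\theta_y)}2-\psi\Bigl(\frac{\theta_x+\theta_y}2\Bigr),\label{eq:B}\\
 \KL(x,y)&=(\theta_x-\theta_y)x-\psi(\theta_x)+\psi(\theta_y).\label{eq:KL}
\end{align}
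Both vanish when $x=y$ and increase as either argument moves away from the other. Since $\partial_x\KL(x,y)=\theta_x-\theta_y$, the divergence is convex in $x$. Jensen's inequality gives
\begin{equation}\label{eq:jensen}
 2B(x,y)=-2\log\E_{P_x}\sqrt{p_y/p_x}\leqslant\KL(x,y).
\end{equation}

Let $\hat\mu_{i,n}$ be the average of the first $n$ terms of the infinite i.i.d.\ reward sequence of arm $i$. The corresponding maximum likelihood estimate is $P_{\hat\mu_{i,n}}$. Almost surely $\hat\mu_{i,n}$ lies in $I$ or is an endpoint of $I$ carrying an atom of $\rho$, such as $0$ for Bernoulli rewards. At such an endpoint $x$, $P_x$ is the point mass, and $B(x,y)$ and $\KL(x,y)$ equal their limits from inside $I$. Our inequalities extend to these endpoints by continuity. The subscript $*$ denotes a fixed optimal arm.

\section{The Hellinger-UCB Algorithm}
\subsection{Main algorithm}
In round $t$, the index that \cite{YWM} assigns to an arm with $n$ samples is the largest mean within squared Hellinger distance $1-e^{-c\log(t)/n}$ of the estimate. By \eqref{eq:B}, this is
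\begin{equation}
 U_{i,n}(t)=\sup\{q\in I:\ nB(\hat\mu_{i,n},q)\leqslant c\log t\},\qquad t\geqslant2 .
\end{equation}
We allow any $c>0$. The index is nondecreasing in $t$ and is at least $\hat\mu_{i,n}$. Continuity and monotonicity of $B$ give, for $m\in I$,
\begin{equation}\label{eq:index}
 U_{i,n}(t)<m\quad\Longleftrightarrow\quad \hat\mu_{i,n}<m\ \text{ and }\ nB(\hat\mu_{i,n},m)>c\log t .
\end{equation}

\begin{algorithm}[H]
\caption{Hellinger-UCB \cite{YWM}}
\begin{enumerate}
 \item In rounds $1,\dots,K$, pull each arm once.
 \item In each round $t>K$, pull an arm $i$ maximizing $U_{i,N_i(t-1)}(t)$, breaking ties arbitrarily.
\end{enumerate}
\end{algorithm}

\subsection{Regret of Hellinger-UCB}
The corrected theorem keeps the leading term of \eqref{I}, multiplies $S_T$ by a constant, and drops the other two terms.

\begin{theorem}\label{thm:main}
For every $c>0$, every sub-optimal arm $i$, every $\epsilon>0$ and every $T\geqslant1$,
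\[
 \E[N_i(T)]\leqslant C_1(\epsilon)\log T+\frac{4}{C_2(\epsilon)H^2(\mu_i,\mu^*)}\sum_{t=1}^T\frac1{t^{2c}} .
\]
In particular, $\E[N_i(T)]=O(\log T)$ if $c=\frac12$, and \eqref{II} holds if $c>\frac12$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:main}.
\end{proof}

On a given instance a smaller $c$ may suffice. Define
\begin{equation}\label{eq:ci}
 c_i=\sup_{x\in I,\ x<\mu_i}\frac{B(x,\mu_i)}{\KL(x,\mu^*)} .
\end{equation}
By \eqref{eq:jensen} and monotonicity, $0<c_i\leqslant\frac12$. This number is what should replace $\frac14$ in \eqref{II}.

\begin{theorem}\label{thm:threshold}
Let $i$ be a sub-optimal arm.
\begin{enumerate}
 \item[(a)] If $c>c_i$, then $\E[N_i(T)]\leqslant C_1(\epsilon)\log T+O(1)$ for every $\epsilon>0$. Thus \eqref{II} holds.
 \item[(b)] If $0<c\leqslant c_i$, then $\E[N_i(T)]\leqslant T^{1-c/c_i+o(1)}$, with equality when $K=2$.
\end{enumerate}
\end{theorem}
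\begin{proof}
See Appendix \ref{app:threshold}.
\end{proof}

\begin{corollary}\label{cor}
Fix the instance, $c$ and $\epsilon$. Unless $c\leqslant c_i=\frac12$, inequality \eqref{I} holds as printed for all sufficiently large $T$.
\end{corollary}
\begin{proof}
If $c>c_i$, apply (a) with $\epsilon/2$ and note that $C_1(\epsilon/2)<C_1(\epsilon)$. If $c\leqslant c_i<\frac12$, then (b) gives $\E[N_i(T)]=o(T^{1-2c})$, while $S_T\geqslant T^{1-2c}$.
\end{proof}

Bounds on the pseudo-regret follow by substituting these results into \eqref{eq:regret}.

\section{Examples}
\subsection{Setting 1: Bernoulli and Poisson rewards}
In both families $\KL(0,y)=-\log P_y\{0\}=2B(0,y)$. Let $r=\KL(0,\mu_i)/\KL(0,\mu^*)<1$. The function $x\mapsto\KL(x,\mu_i)-r\,\KL(x,\mu^*)$ is convex, because its derivative is $(1-r)\theta_x$ plus a constant. It is zero at $0$ and negative at $\mu_i$. Hence on $[0,\mu_i]$
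\[
 2B(x,\mu_i)\leqslant\KL(x,\mu_i)\leqslant r\,\KL(x,\mu^*),
\]
with equality at $x=0$. Therefore $c_i=r/2$, that is,
\[
 c_i=\frac{\log(1-\mu_i)}{2\log(1-\mu^*)}\quad\text{(Bernoulli)},\qquad
 c_i=\frac{\mu_i}{2\mu^*}\quad\text{(Poisson)}.
\]

\subsection{Setting 2: Gaussian rewards}
With known variance $v$ we have $B(x,y)=(x-y)^2/(8v)=\KL(x,y)/4$. The ratio in \eqref{eq:ci} is below $\frac14$ and tends to $\frac14$ as $x\to-\infty$. So $c_i=\frac14$ on every instance, and \eqref{II} is true as stated for this family.

\subsection{Setting 3: Gamma rewards}
\begin{theorem}\label{thm:gamma}
Fix an integer $k>20$. Take two arms from the Gamma family with shape $1/k$, with means $\mu_1=1$ and $\mu_2=\frac12$. For every $c\in(0,\frac12]$, as $T\to\infty$,
\begin{equation}\label{eq:gamma}
 \E[N_2(T)]\geqslant(1-o(1))\Bigl(\frac{c\log T}{B(\mu_2,\mu_1)}+\frac k{20}\,S_T\Bigr).
\end{equation}
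Consequently the bounds in \eqref{I} and \eqref{II} both fail for all large $T$. They fail for every $\epsilon>0$ if $c<\frac12$, and for every sufficiently small $\epsilon>0$ if $c=\frac12$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:gamma}.
\end{proof}

\subsection{Interpretation of the results}
In Theorem \ref{thm:gamma} we have $H^2=1-(8/9)^{1/(2k)}>1/(20k)$, so $k/20>1/(400H^2)$. For $c<\frac12$, the coefficient of $S_T$ in any general bound must therefore grow like $1/H^2$ along these instances. For fixed $\epsilon$, Theorem \ref{thm:main} has exactly this order.

The failure of \eqref{II} also affects Bernoulli and Poisson rewards. There $c_i\to\frac12$ as $\mu_i\uparrow\mu^*$, so every $c<\frac12$ gives polynomial regret on some two-armed instance. For example, Poisson means $1$ and $0.9$ with $c=0.3$ give regret $T^{1/3+o(1)}$.

The simulations in \cite[Section 4]{YWM} use $\mu^*=0.1$ and $\mu_i\leqslant0.05$. This gives $c_i<\frac14$ in the Bernoulli experiment and $c_i\leqslant\frac14$ in the Poisson experiment. So \eqref{II} holds on both for every $c>\frac14$, in agreement with the logarithmic curves reported there.

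\section{Conclusion}
The main theorem of \cite{YWM} becomes true once $S_T$ is multiplied by a factor of order $1/H^2$. It then follows from Chernoff's bound and the superadditivity of the Bhattacharyya distance. Taking $c\geqslant\frac12$ gives logarithmic regret in every regular family. A smaller $c$ lowers the leading constant when the arms are well separated, but can make the regret polynomial when they are close.

\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:main}
The proof uses two elementary facts, proved in Appendix \ref{app:lemmas}: superadditivity of $B$ and Chernoff's bound.

\begin{proof}
\emph{Counting the pulls.} Take levels $\mu_i<y<m<\mu^*$ and set
\[
 Y=\#\{n\geqslant1:\hat\mu_{i,n}>y\},\qquad F_t(m)=\{U_{*,n}(t)<m\text{ for some }n\geqslant1\}.
\]
Suppose arm $i$ is pulled in round $t\leqslant T$ after $n\geqslant1$ earlier pulls, that $\hat\mu_{i,n}\leqslant y$, and that $F_t(m)$ does not occur. Then $U_{i,n}(t)\geqslant m$, so \eqref{eq:index} gives $nB(y,m)\leqslant nB(\hat\mu_{i,n},m)\leqslant c\log T$. Different pulls have different $n$, so
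\begin{equation}\label{eq:count}
 N_i(T)\leqslant\frac{c\log T}{B(y,m)}+1+Y+\sum_{t=2}^T\mathbb I\{A_t=i,\ F_t(m)\}.
\end{equation}

\emph{Two geometric series.} If $U_{*,n}(t)<m$, then \eqref{eq:index} and Lemma \ref{lem:super} give $\hat\mu_{*,n}<m$ and
\[
 nB(\hat\mu_{*,n},\mu^*)>c\log t+nB(m,\mu^*).
\]
Applying Lemma \ref{lem:chernoff} for each fixed $n$, to this event and to $\{\hat\mu_{i,n}>y\}$, we obtain
\begin{equation}\label{eq:series}
 \PP(F_t(m))\leqslant t^{-2c}\sum_{n\geqslant1}e^{-2nB(m,\mu^*)},\qquad
 \E[Y]\leqslant\sum_{n\geqslant1}e^{-2nB(y,\mu_i)} .
\end{equation}

\emph{Choosing the levels.} Let $\delta=\frac12H\sqrt{C_2(\epsilon)}$, so that $H-2\delta=H/\sqrt{1+\epsilon}$. By continuity there are $y,m\in(\mu_i,\mu^*)$ with $H(\mu_i,y)=H(m,\mu^*)=\delta$. The triangle inequality gives $H(\mu_i,m)\geqslant H-\delta>\delta$, so $y<m$. It also gives $H(y,m)\geqslant H/\sqrt{1+\epsilon}$, so $c/B(y,m)\leqslant C_1(\epsilon)$. Both series in \eqref{eq:series} now have ratio $q=(1-\delta^2)^2$. Taking expectations in \eqref{eq:count},
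\[
 \E[N_i(T)]\leqslant C_1(\epsilon)\log T+\frac1{1-q}+\frac q{1-q}\sum_{t=2}^Tt^{-2c}
 \leqslant C_1(\epsilon)\log T+\frac{S_T}{\delta^2}.\qedhere
\]
\end{proof}

\section{Supporting lemmas}\label{app:lemmas}
\begin{lemma}\label{lem:super}
If $x\leqslant y\leqslant z$, then $B(x,z)\geqslant B(x,y)+B(y,z)$.
\end{lemma}
\begin{proof}
By \eqref{eq:B}, and because $\dot\psi$ is increasing,
\[
 B(x,z)-B(x,y)-B(y,z)=\frac12\int_{\theta_y}^{\theta_z}\Bigl[\dot\psi\Bigl(\frac{\theta_y+u}2\Bigr)-\dot\psi\Bigl(\frac{\theta_x+u}2\Bigr)\Bigr]du\geqslant0.\qedhere
\]
\end{proof}

\begin{lemma}[Chernoff's bound]\label{lem:chernoff}
Let $\hat\mu_n$ be the average of a fixed number $n$ of independent draws from $P_\mu$. If $D$ is a Borel set of possible means lying on one side of $\mu$, then
\[
 \PP(\hat\mu_n\in D)\leqslant\sup_{x\in D}e^{-n\KL(x,\mu)}\leqslant\sup_{x\in D}e^{-2nB(x,\mu)} .
\]
\end{lemma}
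\begin{proof}
For $x\leqslant\mu$, Markov's inequality for $e^{n(\theta_x-\theta_\mu)\hat\mu_n}$ and \eqref{eq:KL} give $\PP(\hat\mu_n\leqslant x)\leqslant e^{-n\KL(x,\mu)}$. Take $x=\max D$ if it exists, and otherwise let $x$ increase to $\sup D$ within $D$. The other side is symmetric. The second inequality is \eqref{eq:jensen}.
\end{proof}

\section{Proof of Theorem \ref{thm:threshold}}\label{app:threshold}
\begin{proof}
\emph{Upper bounds.} Let $0<p<c/c_i$. Lemma \ref{lem:level} below gives a level $m'\in(\mu_i,\mu^*)$ with $\PP(F_t(m'))=O(t^{-p})$. Apply \eqref{eq:count} with this level and any $y'\in(\mu_i,m')$. If $c\leqslant c_i$, then $p<1$ and we get $\E[N_i(T)]=O(T^{1-p})$. Letting $p\uparrow c/c_i$ proves the upper bound in (b).

If $c>c_i$, choose $p>1$. The same application of \eqref{eq:count} gives a constant $C$ and an integrable random variable $R$ such that
\[
 N_i(s)\leqslant C\log s+R\qquad\text{for all }s\geqslant1\text{ simultaneously.}
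\]
Now use \eqref{eq:count} again, with the levels $y,m$ chosen in Appendix \ref{app:main}. Let $\sigma$ be the supremum of the $t\geqslant2$ for which $F_t(m)$ occurs, with $\sigma=1$ if there are none. These events decrease in $t$. So \eqref{eq:series} gives $\PP(\sigma\geqslant t)=O(t^{-2c})$, and hence $\E[\log\sigma]<\infty$. The last sum in \eqref{eq:count} is at most $N_i(\sigma)\leqslant C\log\sigma+R$, which is integrable and does not depend on $T$. This proves (a).

\emph{Lower bound.} Let $K=2$ and $\mu_1>\mu_2$. Fix $x<m<\mu_2$ in $I$ and put $n=\lfloor c\log T/B(x,m)\rfloor+1$. Let $G$ be the event that $U_{2,s}(n)\geqslant m$ for all $s\geqslant1$. The first bound in \eqref{eq:series} applies to any arm with mean above $m$, so $\PP(G)\to1$ as $T\to\infty$.

On $G\cap\{\hat\mu_{1,n}\leqslant x\}$ we have $U_{1,n}(t)<m\leqslant U_{2,s}(t)$ for all $s$ and all $n<t\leqslant T$. Arm $1$ is then pulled at most $n$ times. Cram\'er's theorem \cite[Section 2.2]{DZ} states that $\PP(\hat\mu_{1,n}\leqslant x)=e^{-n\KL(x,\mu_1)+o(n)}$ for $x\in I$ below $\mu_1$. Since the two reward sequences are independent,
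\[
 \E[N_2(T)]\geqslant(T-n)\,\PP(G)\,\PP(\hat\mu_{1,n}\leqslant x)=T^{\,1-c\,\KL(x,\mu_1)/B(x,m)+o(1)} .
\]
Let $m\uparrow\mu_2$ and then optimize over $x$.
\end{proof}

\begin{lemma}\label{lem:level}
If $0<p<c/c_i$, then $\PP(F_t(m))=O(t^{-p})$ for some $m\in(\mu_i,\mu^*)$.
\end{lemma}
\begin{proof}
For $m\in(\mu_i,\mu^*)$ let $\kappa(m)=\sup_{x<m}B(x,m)/\KL(x,\mu^*)$. When $\mu_i\leqslant x<m$, the ratio is at most $B(\mu_i,m)/\KL(m,\mu^*)$. When $x<\mu_i$,
\[
 B(x,m)-B(x,\mu_i)=\frac12\int_{\theta_{\mu_i}}^{\theta_m}\Bigl[\dot\psi(u)-\dot\psi\Bigl(\frac{\theta_x+u}2\Bigr)\Bigr]du
 \leqslant\frac12(\theta_m-\theta_{\mu_i})(\mu^*-x),
\]
and convexity gives $\KL(x,\mu^*)\geqslant(\mu^*-x)\KL(\mu_i,\mu^*)/\Delta_i$. It follows that $\limsup_{m\downarrow\mu_i}\kappa(m)\leqslant c_i$. We may therefore fix $m$ with $\lambda=p\,\kappa(m)/c<1$.

If $U_{*,n}(t)<m$, then $\hat\mu_{*,n}<m$, and $n\KL(\hat\mu_{*,n},\mu^*)$ is at least both $c\log t/\kappa(m)$ and $n\KL(m,\mu^*)$. Averaging with weights $\lambda$ and $1-\lambda$ gives
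\[
 n\KL(\hat\mu_{*,n},\mu^*)\geqslant p\log t+(1-\lambda)\,n\KL(m,\mu^*).
\]
Apply Lemma \ref{lem:chernoff} and sum over $n$.
\end{proof}

\section{Proof of Theorem \ref{thm:gamma}}\label{app:gamma}
The optimal arm can be abandoned after any of its first $k$ pulls. We show that these $k$ possibilities are almost disjoint, and that each has probability of order $t^{-2c}$.

\begin{proof}
\emph{Step 1: unlucky starts.} In this family
\[
 B(x,q)=\frac1k\log\frac{x+q}{2\sqrt{xq}}>\frac1{2k}\log\frac q{4x},
\]
so \eqref{eq:index} gives
\begin{equation}\label{eq:gammaindex}
 U_{1,n}(t)<4\,\hat\mu_{1,n}\,t^{2ck/n}.
\end{equation}
For $1\leqslant n\leqslant k$ let $E_n(t)=\{\hat\mu_{1,n}\leqslant t^{-2ck/n}/12\}$. With $b=n/k\in(0,1]$, the variable $b\hat\mu_{1,n}$ has density $u^{b-1}e^{-u}/\Gamma(b)$. Hence
\[
 \lim_{t\to\infty}t^{2c}\,\PP(E_n(t))=\frac{(b/12)^b}{\Gamma(b+1)}>\frac1{18},
\]
because $b^b\geqslant e^{-1/e}>\frac23$, $12^{-b}\geqslant\frac1{12}$ and $\Gamma(b+1)\leqslant1$.

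If $n<n'\leqslant k$, then $E_{n'}(t)$ forces reward number $n'$ of arm $1$ to be at most $kt^{-2c}$. That event has probability $o(1)$ and is independent of $E_n(t)$. So $\PP(E_n(t)\cap E_{n'}(t))=o(t^{-2c})$. By Bonferroni's inequality, for all large $t$,
\[
 \PP\Bigl(\bigcup_{n\leqslant k}E_n(t)\Bigr)\geqslant\frac k{18}\,t^{-2c}.
\]

\emph{Step 2: the optimal arm is abandoned.} Rewards are positive and $\hat\mu_{2,s}\to\frac12$ almost surely. So there are $\eta>0$ and $s_0$ for which the event
\[
 G=\{\hat\mu_{2,s}\geqslant\eta\text{ for all }s<s_0,\ \text{ and }\ \hat\mu_{2,s}\geqslant\tfrac13\text{ for all }s\geqslant s_0\}
\]
has probability at least $\frac9{10}$. Take $t$ so large that $\frac13((k+s_0)/t)^{2c}\leqslant\eta$, and suppose $G\cap E_n(t)$ occurs.

Consider a round $t'\leqslant t$ that begins with $n$ samples of arm $1$ and $s\geqslant1$ samples of arm $2$, so that $t'=n+s+1$. By \eqref{eq:gammaindex}, $U_{1,n}(t')<\frac13(t'/t)^{2c}$. The right side is always at most $\frac13$, and it is at most $\eta$ if $s<s_0$. Thus $U_{1,n}(t')<\hat\mu_{2,s}\leqslant U_{2,s}(t')$, and arm $1$ is not pulled. Hence $N_1(t)\leqslant n$. By independence, for all large $t$,
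\begin{equation}\label{eq:trap}
 \PP(N_1(t)\leqslant k)\geqslant\frac9{10}\cdot\frac k{18}\,t^{-2c}=\frac k{20}\,t^{-2c}.
\end{equation}

\emph{Step 3: typical runs.} By \eqref{eq:series}, almost surely $Y$ is finite and only finitely many of the decreasing events $F_t(m)$ occur. So \eqref{eq:count} gives $N_2(T)=O(\log T)$ almost surely. For all large $T$, arm $1$ is therefore pulled in some round $t\in(T/2,T]$.

Fix $z>\mu_1$. Since $N_1(t-1)\sim t$ and $\hat\mu_{1,n}\to\mu_1$, \eqref{eq:index} shows that the index of arm $1$ in that round is below $z$ once $T$ is large. The index of arm $2$ is then below $z$ too. With $s=N_2(t-1)\leqslant N_2(T)$, this gives
\[
 sB(\hat\mu_{2,s},z)>c\log(T/2).
\]
This forces $s\to\infty$, and so $\hat\mu_{2,s}\to\mu_2$. Letting $z\downarrow\mu_1$, we get
\begin{equation}\label{eq:typical}
 \liminf_{T\to\infty}\frac{N_2(T)}{\log T}\geqslant\frac c{B(\mu_2,\mu_1)}\qquad\text{almost surely.}
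\end{equation}

\emph{Step 4: adding the two contributions.} Let $L=\lceil\log^2T\rceil$. For $t\leqslant T$, the event $N_1(t)\leqslant k$ implies $N_2(T)\geqslant t-k$. Therefore
\begin{align*}
 \E[N_2(T)]&=\E[\min(N_2(T),L)]+\sum_{j>L}\PP(N_2(T)\geqslant j)\\
 &\geqslant\E[\min(N_2(T),L)]+\sum_{t=L+k+1}^T\PP(N_1(t)\leqslant k).
\end{align*}
By \eqref{eq:typical} and Fatou's lemma, the first term is at least $(1-o(1))\,c\log T/B(\mu_2,\mu_1)$. By \eqref{eq:trap}, the second is at least $\frac k{20}(S_T-S_{L+k})$ for large $T$. Since $c\leqslant\frac12$, we have $S_{L+k}=o(S_T)$. This proves \eqref{eq:gamma}.

The right sides of \eqref{I} and \eqref{II} are at most $C_1(\epsilon)\log T+S_T+O(1)$. If $c<\frac12$, this is $(1+o(1))S_T$, which \eqref{eq:gamma} exceeds because $k>20$. If $c=\frac12$, then $S_T\sim\log T$, and \eqref{eq:gamma} exceeds it whenever
\[
 C_1(\epsilon)+1<\frac c{B(\mu_2,\mu_1)}+\frac k{20}.
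\]
This holds for all small $\epsilon$, since $C_1(\epsilon)\to c/B(\mu_2,\mu_1)$ as $\epsilon\to0$.
\end{proof}

\end{document}
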